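# Inference for Sparse Conditional Precision Matrices Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\mid Z=z$ be a centered Gaussian vector in $\mathbb R^p$ with a well-conditioned precision matrix $\Omega(z)$, supported on an unknown graph of degree $d$ that is the same for every $z$. Existing confidence intervals for the entries of $\Omega(z)$ assume that it is a smooth function. We show that the common graph can replace smoothness altogether. Around any sparse pilot estimator we construct intervals that cover all but a prescribed fraction of the edge values, in finite samples and for an arbitrary map $z\mapsto\Omega(z)$. For $s$ disjoint edges, $n$ observations and a pilot with unknown error $\epsilon$, their expected length is at most of order
$$\epsilon+(ns)^{-1/4}+d\epsilon^2+d\sqrt{\log p/n}.$$
We prove that all four terms are necessary when $p$ is large. For bounded degree and a scalar index, the intervals attain the rate $n^{-\beta/(2\beta+1)}$ on $\beta$-smooth models once they are reported for of order $n^{(2\beta-1)/(2\beta+1)}$ edges. No procedure with the same validity can do so with fewer edges. We also obtain optimal simultaneous intervals for the averages of all entries. If the graph may change with $z$, shrinking intervals can be impossible even at degree two.

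## 1 Introduction

The associations among measured variables often depend on the conditions under which they are measured. A conditional graphical model describes this through a precision matrix $\Omega(z)$ that varies with an index. Wang and Kolar (2014) studied the model in which the strengths of the edges vary while the graph stays fixed. They de-sparsified a kernel estimator to obtain confidence intervals. At the optimal bandwidth its smoothing bias is as large as its standard error, so they undersmoothed and obtained asymptotic intervals of length $n^{-3/8}$ instead of $n^{-2/5}$.

This approach requires knowing that the model has two derivatives. It also ties inference to one estimator and to an index of low dimension. If the network is rougher than assumed, or depends on an omitted index, the guarantee is lost.

In this paper we measure the error of the estimator from the data, bias included. We judge intervals by average coverage, the fraction of edge values that they contain. This is the criterion in the simulations of Wang and Kolar. Some averaging is unavoidable without smoothness, since a single value $\Omega_{uv}(z^i)$ affects only one observation.

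The construction has two parts. First, a quartic polynomial of a single Gaussian observation is unbiased for a squared error of a proposed covariance. Averaged over many edges, it is accurate enough to measure a nonparametric bias. Second, passing from covariances to precisions leaves a remainder that involves every edge the estimator has missed. When the graph is fixed, those edges are in the same places in all observations, so the remainder can be bounded from the data too.

The results bear on (i) inference in varying graphical models, (ii) adaptive confidence sets, and (iii) inference from black-box estimates.

For a fixed precision matrix, entrywise inference was developed by Ren et al. (2015) and Janková and van de Geer (2015). Zhou et al. (2010) estimated smoothly varying matrices. Lu et al. (2018) obtained tests for time-varying nonparanormal models without a minimum signal condition, again assuming two derivatives.

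Low (1997) showed that pointwise intervals cannot adapt to unknown smoothness. Average coverage goes back to Wahba (1983), and Armstrong et al. (2022) obtain it for many normal means by estimating moments of the bias. For a single curve, adaptation is limited to twice the smoothness assumed for validity (Robins and van der Vaart, 2006; Cai et al., 2014). For $N$ unrestricted normal means with known variance, the smallest normalized confidence radius is $N^{-1/4}$ (Li, 1989). Our term $(ns)^{-1/4}$ is the analogue of Li's bound. Here, however, each matrix is observed once, no unbiased estimate of its entries is available, and the graph is unknown.

Debiased machine learning and its higher-order versions assume a rate for the first-stage error (Chernozhukov et al., 2018; Bonhomme et al., 2024). Structure-agnostic theory finds the best estimation error given that rate (Balakrishnan et al., 2023; Jin et al., 2025). In general the assumed rate can be refuted but not confirmed (Liu et al., 2020), and assumption-free intervals for a binary regression function cannot shrink (Barber, 2020). In our model the rate can be confirmed.

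To summarize, we give a finite-sample procedure that needs no smoothness, irrepresentability or minimum signal strength (Theorem 2). We prove that its length is optimal and that the common graph cannot be dropped (Theorem 6). We then find how many edges are needed for adaptation (Theorem 7). For twice differentiable models of bounded degree, length $n^{-2/5}$ is attainable if and only if the number of edges is at least of order $n^{3/5}$.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a sequence of matrices $A=(A_i)_{i\in[n]}$, let
$$\|A\|_n=\max_{u,v}\Big(\frac1n\sum_iA_{i,uv}^2\Big)^{1/2}.$$
This is the norm $\|\mathcal H^n(A)\|_\infty$ of Wang and Kolar. The degree of a graph means its maximum degree. The symbols $\lesssim$ and $\asymp$ hide positive constants.

## 2 Methodology

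Section 2.1 defines the inferential goal, and Section 2.2 gives the procedure.

### 2.1 Preliminaries

Fix $d\ge1$ and $M\ge2$. Let $\mathcal M$ be the set of sequences $\Omega=(\Omega_i)_{i\in[n]}$ of symmetric $p\times p$ matrices with eigenvalues in $[1/M,M]$ for which the graph
$$S=\{\{u,v\}:u\ne v,\ \Omega_{i,uv}\ne0\text{ for some }i\}$$
has degree at most $d$. We observe one vector $x^i$ with covariance $\Sigma_i=\Omega_i^{-1}$ for each $i$. In the conditional model $\Omega_i=\Omega(z^i)$, and the index may take values in any space.

Let $Q$ be a fixed nonempty set of pairs of distinct nodes, for example a graph selected on independent data. Its effective size is
$$s=\frac{2|Q|^2}{\sum_u\deg_Q(u)^2}.$$
Thus $|Q|/\max_u\deg_Q(u)\le s\le|Q|$, and $s=|Q|$ if the pairs are disjoint.

A procedure returns an interval $B_{i,uv}$ for each *cell* $(i,\{u,v\})\in[n]\times Q$. Its *miss rate* is the fraction of cells with $\Omega_{i,uv}\notin B_{i,uv}$, and $\mathrm{len}(B)$ is the average length. Given $\alpha,\gamma\in(0,1)$, we call it *honest* if
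$$\mathrm{pr}_\Omega(\text{miss rate}>\gamma)\le\alpha\quad\text{for every }\Omega\in\mathcal M. \tag{1}$$

We are also given a pilot estimate $\widetilde\Omega\in\mathcal M$, whose graph may be wrong. Any symmetric estimate can be put in $\mathcal M$ by restricting it to a graph of degree $d$ and shrinking it toward the identity. Put $\widetilde\Sigma_i=\widetilde\Omega_i^{-1}$ and
$$W_i=(\Sigma_i-\widetilde\Sigma_i)\widetilde\Omega_i,\qquad R_i=\widetilde\Omega_i(\Sigma_i-\widetilde\Sigma_i)\widetilde\Omega_i .$$
The error $\epsilon$ of the pilot is defined by
$$\epsilon^2=E\max\{\|\Sigma-\widetilde\Sigma\|_n^2,\ \|W\|_n^2,\ \|R\|_n^2\}. \tag{2}$$
By Minkowski's inequality, all three norms are at most $\kappa^2\|\Sigma-\widetilde\Sigma\|_n$, where
$$\kappa=\max\Big\{1,\ \max_u\sum_v\max_i|\widetilde\Omega_{i,uv}|\Big\}\le M(d+1).$$
The procedure does not use $\epsilon$.

### 2.2 Inference Procedure

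For $V\in\mathbb R^2$ and a $2\times2$ covariance matrix $\Gamma$, define
$$H(V,\Gamma)=(|V|^2-\operatorname{tr}\Gamma)^2-4V^T\Gamma V+2\operatorname{tr}(\Gamma^2).$$
Let $y^i=\widetilde\Omega_ix^i$. We apply $H$ to pairs of coordinates of $(x^i,y^i)$, with $\Gamma$ the covariance that the pair would have if the pilot were correct:
$$F^i=\frac1{|Q|}\sum_{\{u,v\}\in Q}H\left(\begin{pmatrix}y^i_u\\y^i_v\end{pmatrix},\begin{pmatrix}\widetilde\Omega_{i,uu}&\widetilde\Omega_{i,uv}\\\widetilde\Omega_{i,uv}&\widetilde\Omega_{i,vv}\end{pmatrix}\right),$$
$$G^i_{wu}=H\left(\begin{pmatrix}x^i_w\\y^i_u\end{pmatrix},\begin{pmatrix}\widetilde\Sigma_{i,ww}&I_{wu}\\I_{wu}&\widetilde\Omega_{i,uu}\end{pmatrix}\right),\qquad w,u\in[p].$$

Set $C_M=120M^6$, $L_1=\max\{2,\log(2/\alpha)\}$, $L_2=\log(6p^2/\alpha)$ and
$$r_1=eC_ML_1^{5/2}(ns)^{-1/2},\qquad r_2=2C_M\sqrt{L_2/n}.$$
Let $\mathrm{tm}(\xi)$ be the mean of $\xi^1,\dots,\xi^n$ after each is clipped to $[-b,b]$, where $b=C_M\sqrt{n/L_2}$. Define
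$$\widehat\tau=\Big(\frac1n\sum_iF^i+r_1\Big)_+,\qquad \widehat q=\frac{M(2d+1)}4\Big(\max_{w,u}\mathrm{tm}(G_{wu})+r_2\Big)_+ .$$
The intervals are
$$B_{i,uv}=\big[\widetilde\Omega_{i,uv}\pm\widehat\ell\,\big]\cap[-M,M],\qquad \widehat\ell=\sqrt{\frac{\widehat\tau}{2\gamma}}+\frac{2\widehat q}{\gamma}. \tag{3}$$
For the average $\overline\Omega=n^{-1}\sum_i\Omega_i$ we use
$$\widehat T_{uv}\pm(\widehat q+r_2),\qquad \widehat T_{uv}=\frac2n\sum_i\widetilde\Omega_{i,uv}-\mathrm{tm}(y_uy_v). \tag{4}$$
Given the pilot and the diagonal of its inverse, all of this takes $O(np^2)$ operations.

**Relationship to related work.** Apart from clipping, $\widehat T$ is the de-sparsified estimator of Janková and van de Geer (2015) and Wang and Kolar (2014), applied one observation at a time. The quantity $\widehat q$ is a data-based bound on its remainder. The polynomial $H$ is a fourth Hermite polynomial of the kind used in the information matrix test (White, 1982), which Chesher (1984) interpreted as a test for parameter heterogeneity.

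## 3 Coverage and Length of the Intervals

The procedure rests on the following facts.

**Lemma 1.** *Let $\Omega,\widetilde\Omega\in\mathcal M$, $\Delta_i=\Omega_i-\widetilde\Omega_i$ and $q_{i,u}=(\Delta_i\Sigma_i\Delta_i)_{uu}$.*

*(a) If $V\sim\mathcal N(0,\Gamma+D)$, then $EH(V,\Gamma)=(\operatorname{tr}D)^2+2\|D\|_F^2$. In particular,*
$$4D_{12}^2\le EH(V,\Gamma)\le4(D_{11}^2+D_{12}^2+D_{22}^2).$$

*(b) $|\Delta_{i,uv}+R_{i,uv}|\le(q_{i,u}+q_{i,v})/2$.*

*(c) If column $u$ of $\Delta_i$ is supported on $N_u$, then $q_{i,u}\le M\sum_{w\in N_u}W_{i,wu}^2$.*

We make three assumptions.

**A1 (Distribution).** There is a filtration $(\mathcal F_i)$ such that $x^i$ is $\mathcal F_i$-measurable, $\Omega_i$ is $\mathcal F_{i-1}$-measurable, and $x^i\mid\mathcal F_{i-1}\sim\mathcal N(0,\Omega_i^{-1})$.

**A2 (Common graph).** Almost surely $\Omega\in\mathcal M$.

**A3 (Pilot).** Each $\widetilde\Omega_i$ is $\mathcal F_{i-1}$-measurable, and almost surely $\widetilde\Omega\in\mathcal M$.

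The sampling model of Wang and Kolar satisfies A1 with all the $z^i$ placed in $\mathcal F_0$. The filtration may also contain unobserved variables and the past of a time series, so omitted indices and stochastic volatility are allowed. Assumption A3 holds for a pilot fitted on another sample or updated online. Nothing is assumed about its accuracy.

**Theorem 2.** *Under A1–A3, the following two statements hold together with probability at least $1-\alpha$.*

*(a) The intervals (3) have miss rate at most $\gamma$.*

*(b) The intervals (4) contain $\overline\Omega_{uv}$ for all $u,v\in[p]$.*

*Moreover, $E\widehat q\le M(2d+1)(6\epsilon^2+r_2)/2$ and*
$$E\widehat\ell\le\sqrt{\frac{6\epsilon^2+r_1}{\gamma}}+\frac{M(2d+1)(6\epsilon^2+r_2)}{\gamma}. \tag{5}$$
*Thus, for fixed $M,\alpha,\gamma$,*
$$E\,\mathrm{len}(B)\lesssim\min\Big\{1,\ \epsilon+(ns)^{-1/4}+d\epsilon^2+d\sqrt{\log p/n}\Big\}. \tag{6}$$

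The proof is in Appendix A.1. A poor pilot makes the intervals longer and leaves their coverage intact. For bounded $d$, the intervals (4) have the usual simultaneous length $\sqrt{\log p/n}$ as soon as $\epsilon\lesssim(\log p/n)^{1/4}$. The fourth-root condition, which debiased inference normally assumes for validity, now affects only the length.

**Remark 3.** The theorem applies to any fixed subset of the observations and any $Q$. By a union bound, coverage can be required separately in each of many windows of the index and groups of edges. The number of such requirements enters only through $L_1$ and $L_2$.

If the graph is known, there is no need to average over the index. One observation certifies the network at its own index value.

**Proposition 4.** *Assume A1–A3, and let $\Omega$ and $\widetilde\Omega$ be supported on a known graph of degree at most $d$. Let $\epsilon_i$ be the error (2) computed from observation $i$ alone. There are half-lengths $\widehat\ell_i$ such that, with probability at least $1-\alpha$, for every $i$ the intervals $\widetilde\Omega_{i,uv}\pm\widehat\ell_i$ miss at most a fraction $\gamma$ of the pairs in $Q$. For fixed $M,\gamma$,*
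$$E\widehat\ell_i\lesssim\delta_i+d\delta_i^2,\qquad\delta_i=\epsilon_i+s^{-1/4}\log^{5/4}(2n/\alpha).$$

Normality can also be exchanged for a weak form of continuity. A law has Poincaré constant $C_P$ if $\operatorname{var}f\le C_PE|\nabla f|^2$ for all smooth $f$.

**Proposition 5.** *Let $n$ be even. Let the $x^i$ be independent and centered, with precision matrices $\Omega\in\mathcal M$ and Poincaré constant $C_P$. Let $\widetilde\Omega\in\mathcal M$ be fixed, with $\widetilde\Omega_{2j-1}=\widetilde\Omega_{2j}$. Suppose that*
$$\max_{u,v}\sum_j(\Sigma_{2j}-\Sigma_{2j-1})_{uv}^2\le\omega^2,$$
*where $\omega$ and $C_P$ are known. Then there are intervals whose miss rate is at most $\gamma$ with probability at least $1-\alpha$. They satisfy (6) with $\epsilon+\kappa^2\omega/\sqrt n$ in place of $\epsilon$ and a constant that also depends on $C_P$.*

When the observations are ordered by an index in $[0,1]$, $\omega$ is bounded if the covariances have bounded variation or are Hölder of order $1/2$. Both propositions are proved in Appendix A.2.

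## 4 Optimality and Adaptation

In this section the observations are independent and $\alpha+\gamma\le0.1$. An honest procedure then has expected miss rate at most $0.1$, which is all that the lower bounds use. Let
$$\mathcal M_\epsilon=\{\Omega\in\mathcal M:\|\Sigma-I\|_n\le\epsilon\}.$$
These are the models for which the identity is a pilot of error at most $\epsilon$.

**Theorem 6.** *Let $Q$ consist of $s$ disjoint pairs. Let $d\ge2$, $0\le\epsilon\le1$, $\log p\le n$ and $p\ge10^4sd^2$. There is a universal $c>0$ such that the following hold.*

*(a) Every honest procedure satisfies*
$$\sup_{\Omega\in\mathcal M_\epsilon}E\,\mathrm{len}(B)\ge c\min\Big\{1,\ \epsilon+(ns)^{-1/4}+d\epsilon^2+d\sqrt{\frac{\log(p/(sd^2))}{n}}\Big\}.$$

*(b) Consider any interval for one off-diagonal entry $\overline\Omega_{uv}$ with coverage at least $0.9$ on $\mathcal M$. Its maximal expected length on $\mathcal M_\epsilon$ is at least*
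$$c\min\Big\{1,\ d\epsilon^2+d\sqrt{\log(p/d^2)/n}\Big\}.$$

*(c) Suppose (1) is required for all sequences with eigenvalues in $[1/M,M]$ in which each $\Omega_i$ has degree at most two, with no common graph. If $p\ge10^4ns$, then $E\,\mathrm{len}(B)\ge1/15$ at $\Omega\equiv I$.*

The proof is in Appendix A.3. If $sd^2\le p^{1-\iota}$ for a fixed $\iota>0$, Theorems 2 and 6 match up to a constant in all of $n,p,d,s,\epsilon$. The first two terms in (a) need only $p\ge2s$, and they determine the rate when $d$ is bounded and $\epsilon\ge\sqrt{\log p/n}$.

For a fixed precision matrix, the cost of an unknown graph is $d\log p/n$ (Ren et al., 2015). Allowing arbitrary variation raises it to $d\sqrt{\log p/n}$. The term $d\epsilon^2$ has a different source. It comes from two priors that give exactly the same law to the data (Lemma 11), so it persists at every sample size.

We now return to smooth models. Let the $z^i$ be i.i.d. on $[0,1]^m$, with a density bounded above and away from zero, and let $\Omega_i=\Omega(z^i)$. Honesty now means (1) for every measurable $\Omega(\cdot)$ with eigenvalues in $[1/M,M]$ and a common graph of degree at most $d$.

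**Theorem 7.** *Fix $d,M,m,\alpha,\gamma$ and $\bar\beta<\infty$. Let $Q$ be any graph of degree at most $d$.*

*(a) There is one honest procedure with the following property for every $\beta\in(0,\bar\beta]$. If the entries of $\Sigma(\cdot)$ lie in a fixed $\beta$-Hölder ball and $\log p\le n^{\min(\beta,m)/(2\beta+m)}$, then*
$$E\,\mathrm{len}(B)\lesssim n^{-\beta/(2\beta+m)}+(n|Q|)^{-1/4}.$$

*(b) Let $\Omega^0(\cdot)$ have eigenvalues in $[2/M,M/2]$, and let the union of its graph with $Q$ have degree at most $d$. Every honest procedure has $E_{\Omega^0}\mathrm{len}(B)\gtrsim(n|Q|)^{-1/4}$.*

*Hence honest intervals attain the rate $n^{-\beta/(2\beta+m)}$ if and only if $|Q|\gtrsim n^{(2\beta-m)/(2\beta+m)}$.*

The proof is in Appendix A.4. The threshold is below $n$ for every $\beta$. A network with at least as many edges as observations therefore permits adaptation over any bounded range of smoothness, in contrast to the factor-of-two limit for a single curve.

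## 5 Discussion

A graph shared across the index is usually assumed in order to improve estimation. We have shown that it also makes the estimation error observable, and we have determined how precisely.

The guarantees have limits. Average coverage does not say which cells are missed. The bounds $d$ and $M$ must be supplied, and the constants in $r_1$ and $r_2$ are conservative. The conditional mean is taken to be zero, as in the theory of Wang and Kolar. Some restriction on it is needed, because an arbitrary mean can imitate a change in covariance. Finally, the pilot used for Theorem 7 is chosen to avoid logarithmic losses, and we do not claim that it is fast to compute. Theorem 2 applies to any faster pilot with its own $\epsilon$.

## A Proofs

We use the Gaussian Poincaré, Bernstein, Pinsker and bounded differences inequalities in their standard forms (Boucheron et al., 2013). We also use two moment bounds, valid for $L\ge2$.

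- A polynomial $\xi$ of degree four in Gaussian variables satisfies $\|\xi\|_L\le(L-1)^2\|\xi\|_2$ (Janson, 1997, Chapter 5).
- Martingale differences satisfy $\|\sum_i\xi^i\|_L^2\le(L-1)\sum_i\|\xi^i\|_L^2$ (Rio, 2009).

Here $\|\xi\|_L=(E|\xi|^L)^{1/L}$. We write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$.

### A.1 Proof of Theorem 2

*Proof of Lemma 1.* For (a), the Gaussian variance formula gives
$$E(|V|^2-\operatorname{tr}\Gamma)^2=2\operatorname{tr}\{(\Gamma+D)^2\}+(\operatorname{tr}D)^2.$$
Also $EV^T\Gamma V=\operatorname{tr}\{\Gamma(\Gamma+D)\}$. Substituting these into $H$ proves (a).

For the other parts we drop the index $i$. We have
$$R=(\Omega-\Delta)\Sigma(\Omega-\Delta)-(\Omega-\Delta)=-\Delta+\Delta\Sigma\Delta .$$
Since $\Delta\Sigma\Delta$ is positive semidefinite, (b) follows. Next, $W=-\Sigma\Delta$, and column $u$ of $\Delta$ has squared norm at most $Mq_u$. Therefore
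$$q_u=-\sum_{w\in N_u}\Delta_{wu}W_{wu}\le\sqrt{Mq_u}\Big(\sum_{w\in N_u}W_{wu}^2\Big)^{1/2},$$
which gives (c). $\square$

**Lemma 8.** *Given $\mathcal F_{i-1}$, the second moments of $G^i_{wu}$ and $y_u^iy_v^i$ are at most $C_M^2$, and the variance of $F^i$ is at most $C_M^2/s$.*

*Proof.* Every coordinate of $(x^i,y^i)$ has variance at most $M^3$, so $E_{i-1}(y^i_uy^i_v)^2\le3M^6$. Put $t=2M^3$. For each pair $(V,\Gamma)$ used in Section 2.2, $\Gamma$ is positive semidefinite, $\operatorname{tr}\Gamma\le t$, and $E_{i-1}|V|^{2k}\le(2k-1)!!\,t^k$. The bounds
$$|H|\le|V|^4+6t|V|^2+3t^2,\qquad|\nabla_VH|\le4|V|^3+12t|V|$$
then give
$$E_{i-1}H^2\le(95M^6)^2,\qquad E_{i-1}|\nabla_VH|^2\le78^2M^9. \tag{7}$$
The covariance of $y^i$ has norm at most $M^3$, and $y^i_u$ appears in $\deg_Q(u)$ terms of $F^i$. By the Poincaré inequality, the conditional variance of $F^i$ is at most
$$M^3\cdot78^2M^9\sum_u\frac{\deg_Q(u)^2}{|Q|^2}=\frac{2\cdot78^2M^{12}}{s}\le\frac{C_M^2}{s}.\qquad\square$$

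The next lemma is the argument of Catoni (2012).

**Lemma 9.** *Let $\xi^i$ be adapted, with $E_{i-1}(\xi^i)^2\le C_M^2$, and let $\mu=n^{-1}\sum_iE_{i-1}\xi^i$. For either sign,*
$$E\exp\{\pm n(\mathrm{tm}(\xi)-\mu)/b\}\le e^{L_2},\qquad\mathrm{pr}\{\pm(\mathrm{tm}(\xi)-\mu)>r_2\}\le e^{-L_2}.$$

*Proof.* Let $\psi$ denote clipping to $[-1,1]$. Then $e^{\psi(x)}\le1+x+x^2$ for all real $x$, so
$$E_{i-1}e^{\pm\psi(\xi^i/b)}\le\exp(\pm E_{i-1}\xi^i/b+C_M^2/b^2).$$
Iterate over $i$ and use $nC_M^2/b^2=L_2$. The tail bound follows from Markov's inequality, because $nr_2/b=2L_2$. $\square$

*Proof of the theorem.* Let $\tau=n^{-1}\sum_iE_{i-1}F^i$ and $\mu_{wu}=n^{-1}\sum_iE_{i-1}G^i_{wu}$.

**Step 1: deviations.** By Lemma 8 and the two moment bounds,
$$\Big\|n^{-1}\sum_iF^i-\tau\Big\|_{L_1}\le r_1/e .$$
So $\widehat\tau\ge\tau$, except with probability $e^{-L_1}\le\alpha/2$. By Lemma 9, except with probability $3p^2e^{-L_2}=\alpha/2$, we have for all $u,v,w$
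$$\mu_{wu}\le\mathrm{tm}(G_{wu})+r_2,\qquad\Big|\mathrm{tm}(y_uy_v)-\frac1n\sum_i(\widetilde\Omega_i+R_i)_{uv}\Big|\le r_2 . \tag{8}$$
Steps 2 and 3 take place on the intersection of these events.

**Step 2: bounds on the error.** The off-diagonal covariance error of $(y_u^i,y_v^i)$ is $R_{i,uv}$, and that of $(x^i_w,y^i_u)$ is $W_{i,wu}$. By Lemma 1(a), the average of $R_{i,uv}^2$ over the cells is at most $\widehat\tau/4$.

Let $N_u$ consist of $u$ and its neighbors in the graphs of $\Omega$ and $\widetilde\Omega$. It has at most $2d+1$ elements and does not depend on $i$. This is where the common graph is used. Lemma 1(a) and (c) give
$$\frac1n\sum_iq_{i,u}\le\frac M4\sum_{w\in N_u}\mu_{wu}\le\widehat q\qquad\text{for every }u. \tag{9}$$

**Step 3: coverage.** By Markov's inequality, at most a fraction $\gamma/2$ of the cells have $|R_{i,uv}|>\sqrt{\widehat\tau/(2\gamma)}$. By (9), at most a fraction $\gamma/2$ have $(q_{i,u}+q_{i,v})/2>2\widehat q/\gamma$. Lemma 1(b) shows that all other cells are covered, which proves (a).

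By (8), $\widehat T_{uv}$ is within $r_2$ of $n^{-1}\sum_i(\widetilde\Omega_i-R_i)_{uv}$. By Lemma 1(b) and (9), this average is within $\widehat q$ of $\overline\Omega_{uv}$. This proves (b).

**Step 4: length.** Lemma 1(a) gives $E\tau\le12\epsilon^2$ and $E\max_{w,u}\mu_{wu}\le12\epsilon^2$. Hence $E\widehat\tau\le12\epsilon^2+2r_1$. Lemma 9 and Jensen's inequality give
$$E\max_{w,u}(\mathrm{tm}(G_{wu})-\mu_{wu})_+\le\frac bn\log(1+p^2e^{L_2})\le r_2 .$$
So $E\widehat q\le M(2d+1)(12\epsilon^2+2r_2)/4$. Concavity of the square root now gives (5). $\square$

### A.2 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* Let $N_u$ be the closed neighborhood of $u$ in the known graph. Put $\lambda_u=\deg_Q(u)/(2|Q|)$, so that $\sum_u\lambda_u=1$ and $\sum_u\lambda_u^2=1/(2s)$. Define
$$J^i=\sum_u\lambda_u\sum_{w\in N_u}G^i_{wu}.$$
By Lemma 1, the average over $Q$ of $(q_{i,u}+q_{i,v})/2$ is at most $ME_{i-1}J^i/4$. Also $EJ^i\le12(d+1)\epsilon_i^2$.

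The terms of $J^i$ that involve $y^i_u$ have total weight at most $(d+1)\lambda_u$. Those that involve $x^i_w$ have total weight $\sum_{u\in N_w}\lambda_u$. The squares of all these weights sum to at most $(d+1)^2/s$. The covariance of $(x^i,y^i)$ has norm at most $2M^3$. By (7) and the Poincaré inequality, $J^i$ has conditional variance at most $(d+1)^2C_M^2/s$.

Let $L=\max\{2,\log(2n/\alpha)\}$ and $r=eC_ML^{5/2}s^{-1/2}$. As in Step 1, with probability at least $1-\alpha$ every $F^i$ is within $r$ of its conditional mean, and every $J^i$ is within $(d+1)r$ of its conditional mean. Steps 3 and 4 then apply to each $i$ with
$$\widehat\ell_i=\sqrt{(F^i+r)_+/(2\gamma)}+M\big(J^i+(d+1)r\big)_+/(2\gamma).\qquad\square$$

*Proof of Proposition 5.* Treat the $n/2$ pairs of observations as units. Replace $H$ by
$$H'=4(V_1V_2-\Gamma_{12})(V_1'V_2'-\Gamma_{12}),$$
where $V$ and $V'$ come from the two observations in a unit. Let $D_i$ be the off-diagonal covariance error at observation $i$. The average expectation of $H'$ is
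$$\frac8n\sum_jD_{2j-1}D_{2j}=\frac4n\sum_iD_i^2-\frac4n\sum_j(D_{2j}-D_{2j-1})^2 .$$
By Minkowski's inequality, the subtracted term is at most $4\kappa^4\omega^2/n$. Adding this quantity to $r_1$ and $r_2$ restores the inequalities of Step 2.

The Poincaré inequality bounds the fourth moments of linear forms, and it holds for the product law of a unit. The proof of Lemma 8 therefore applies to $H'$, with $C_M$ replaced by a constant $C'$ depending on $M$ and $C_P$. In Step 1, use Lemma 9 with $n/2$ units. Replace the moment bound by Chebyshev's inequality, which gives the deviation $2C'(\alpha ns)^{-1/2}$. The arguments for the miss rate and the length are unchanged. $\square$

### A.3 Proof of Theorem 6

We first reduce each bound to the construction of two priors.

**Lemma 10.** *Let $\Pi_0,\Pi_1$ be priors under each of which the expected miss rate is at most $0.1$. Suppose that their data laws are within $0.1$ in total variation. Suppose that for some $a\ge0$, $\delta>0$ and every cell,*
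$$\Pi_0(|\Omega_{i,uv}|\le a)\ge0.9,\qquad\Pi_1(|\Omega_{i,uv}|\ge a+\delta)\ge0.9 .$$
*If $\Pi_0(\mathcal C)\ge0.9$, then $\sup_{\Omega\in\mathcal C}E\,\mathrm{len}(B)\ge0.4\delta$. The same holds after subtracting a known center in each cell, and for a single target such as $\overline\Omega_{uv}$.*

*Proof.* Choose a cell uniformly. Under $\Pi_0$ its interval meets $[-a,a]$ with probability at least $0.8$. It meets $\{t:|t|\ge a+\delta\}$ with probability at least $0.8$ under $\Pi_1$, and hence at least $0.7$ under $\Pi_0$. With probability at least $0.4$ under $\Pi_0$, both events occur and $\Omega\in\mathcal C$. $\square$

We bound total variation by $\frac12\sqrt{\chi^2}$, using sign mixtures in the manner of Ingster and Suslina (2003). Write $f_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Direct integration gives, for symmetric $A,A'$ of norm less than one,
$$\int f_{I+A}f_{I+A'}/f_I=\det(I-AA')^{-1/2}. \tag{10}$$
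Write $Q=\{\{u_j,v_j\}:j\in[s]\}$ and $a_j=(e_{u_j}+e_{v_j})/\sqrt2$, where the $e_u$ are the coordinate vectors. In Steps 1–4, each covariance sequence is block diagonal with blocks of size at most $d+1$ that do not depend on $i$. Its eigenvalues lie in $[1/2,3/2]$. The corresponding precision sequence therefore belongs to $\mathcal M$.

**Step 1: the term $(ns)^{-1/4}$.** Let $\Pi^\rho$ be the prior with unit variances, $\Sigma_{i,u_jv_j}=\pm\rho$ with independent uniform signs, and all other entries zero. Then $|\Omega_{i,u_jv_j}|\ge\rho$. By (10), its $\chi^2$ divergence from the identity model is $(1-\rho^4)^{-ns}-1$. For $\rho=(ns)^{-1/4}/3$ this is at most $1/80$. Apply Lemma 10 with $\Pi_0$ the point mass at the identity.

**Step 2: the term $\epsilon$.** For $\rho=\min(\epsilon,1/4)$, the prior $\Pi^\rho$ is supported on $\mathcal M_\epsilon$. Fix a cell. The two data laws given its sign have Kullback–Leibler divergence $2\rho^2/(1-\rho^2)$, so they are within $0.26$ in total variation. Each is thus within $0.13$ of their average.

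Averaged over cells, the two conditional coverage probabilities sum to at least $1.8$. The interval of a uniformly chosen cell therefore contains both possible values with probability at least $0.54$. These values are at least $2\rho$ apart, so $E\,\mathrm{len}(B)\ge\rho$ under the prior.

**Step 3: the term $d\epsilon^2$.** We use the following identity.

**Lemma 11.** *Let $g=(g_0,g_*)$ be uniform on the unit sphere of $\mathbb R\times\mathbb R^{d-1}$, and let $0\le\rho<1$. The mixtures over $g$ of the centered Gaussian laws with covariances*
$$\Sigma^{(0)}=(1+\rho g_0)I_d,\qquad\Sigma^{(1)}=I_d+\rho\begin{pmatrix}g_0&g_*^T\\g_*&-g_0I_{d-1}\end{pmatrix}$$
*are equal. Moreover, $\|\Sigma^{(1)}-I_d\|\le\rho$, and the first diagonal entry of $(\Sigma^{(1)})^{-1}$ is $(1-\rho g_0)/(1-\rho^2)$.*

*Proof.* For $t=(t_0,t_*)$ put $h(t)=(t_0^2-|t_*|^2,\ 2t_0t_*)$. Then $|h(t)|=|t|^2$ and
$$t^T\Sigma^{(1)}t=|t|^2+\rho\,g^Th(t).$$
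This gives the norm bound. By rotation invariance, $g^Th(t)$ has the law of $g_0|t|^2$, so the two mixtures have the same characteristic function. The last claim follows from the Schur complement
$$1+\rho g_0-\frac{\rho^2(1-g_0^2)}{1-\rho g_0}=\frac{1-\rho^2}{1-\rho g_0}.\qquad\square$$

Assign $d-1$ further nodes to each pair, disjointly. Under $\Pi_0$ and $\Pi_1$, use $\Sigma^{(0)}$ and $\Sigma^{(1)}$ respectively on the span of $a_j$ and these nodes, with $a_j$ as the first coordinate. Use the identity on the orthogonal complement. Draw $g$ independently for every $(i,j)$, and take $\rho=\min\{1/2,\epsilon\sqrt d/5\}$. The two data laws coincide. The target $\Omega_{i,u_jv_j}$ equals
$$\theta_0=-\frac{\rho g_0}{2(1+\rho g_0)}\ \text{ under }\Pi_0,\qquad\theta_1=\frac{\rho^2-\rho g_0}{2(1-\rho^2)}\ \text{ under }\Pi_1. \tag{11}$$

The even moments of $\sqrt d\,g_0$ are at most those of a standard normal variable, so $Ee^{dg_0^2/4}\le\sqrt2$. For each $j$, the average of $dg_0^2$ over $i$ thus exceeds $25$ with probability at most $e^{-5n}$. Since $s\le e^n$, we obtain $\Pi_0(\mathcal M_\epsilon)\ge0.9$.

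Suppose that $\rho\ge8\sqrt{10/d}$. Then $|g_0|\le\rho/8$ with probability at least $0.9$. On that event $|\theta_0|\le\rho^2/8$ and $\theta_1\ge7\rho^2/16$, so Lemma 10 applies with $\delta=\rho^2/4$. If instead $\rho<8\sqrt{10/d}$, then $\rho^2\le6\epsilon$ and Step 2 applies. In both cases the lower bound is of order $\rho^2\asymp\min(1,d\epsilon^2)$.

**Step 4: the term involving $\log p$.** We hide common neighbors, as Ren et al. (2015) do for a fixed matrix, but redraw their signs at each observation.

Let $k=d-1$. Among the nodes outside $Q$, choose $k$ disjoint pools of size $P=\lfloor(p-2s)/k\rfloor$. Note that $P\ge p/(2d)\ge2s$. For $l\in[k]$, let $\pi_l$ be an independent uniform injection of $[s]$ into pool $l$. With independent uniform signs $\eta_{ijl}$ and $k\rho^2\le1/4$, set
$$\Sigma_i=I+\rho\sum_{j,l}\eta_{ijl}\big(a_je_{\pi_l(j)}^T+e_{\pi_l(j)}a_j^T\big).$$
Then $\Omega_{i,u_jv_j}=k\rho^2/\{2(1-k\rho^2)\}$ in every cell.

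Take an independent copy $(\pi',\eta')$. For one observation, (10) equals $\det(I_s-U)^{-1}$, where
$$U_{jj'}=\rho^2\sum_l\eta_{jl}\eta'_{j'l}\,\mathbb I\{\pi_l(j)=\pi_l'(j')\},\qquad\|U\|\le k\rho^2\le1/4 .$$
Form a directed multigraph on $[s]$ with an arc $j\to j'$ labeled $l$ whenever $\pi_l(j)=\pi'_l(j')$. Let $\nu$ be the number of arcs that lie on directed cycles, loops included.

Let $U^\circ$ be obtained from $U$ by deleting the entries between different strongly connected components. This leaves the determinant unchanged and does not increase the norm. The series for the logarithm gives
$$\det(I_s-U)^{-1}\le\exp(\operatorname{tr}U^\circ+\|U^\circ\|_F^2).$$
Given $\pi,\pi'$, the signs of the arcs are independent. So the entries of $U^\circ$ are independent, symmetric and bounded by $1/4$, and their variances sum to $\rho^4\nu$. Since $e^{x^2}\cosh x\le1+2x^2$ for $|x|\le1/4$,
$$E_{\eta,\eta'}\det(I_s-U)^{-1}\le e^{2\rho^4\nu}. \tag{12}$$

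If $\nu=t\ge1$, the arcs on cycles span $v\le\min(t,s)$ vertices. The number of possible such sets of arcs is at most
$$\sum_v\binom sv\binom{kv^2}t\le\sum_v(es/v)^t(ekv)^t\le t(e^2ks)^t .$$
Each set is present with probability at most $(P-s)^{-t}\le(2/P)^t$. Therefore
$$\mathrm{pr}(\nu=t)\le(60sd^2/p)^t. \tag{13}$$
Choose
$$\rho^2=\min\Big\{\frac1{4k},\ \Big(\frac1{2n}\log\frac p{2000sd^2}\Big)^{1/2}\Big\}.$$
By (12) and (13), the divergence from the identity model satisfies
$$\chi^2\le Ee^{2n\rho^4\nu}-1\le\sum_{t\ge1}0.03^t<0.04.$$
Lemma 10 applies with $\delta=k\rho^2/2$. Since $p\ge10^4sd^2$, the logarithm above is of order $\log(p/(sd^2))$. The largest of the bounds from Steps 1–4 proves (a).

**Part (b).** Step 4 with $s=1$ gives the logarithmic term, since its target does not depend on $i$. For the other term use the priors of Step 3 with $s=1$. By (11) and the symmetry of $g_0$,
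$$E\theta_1=\frac{\rho^2}{2(1-\rho^2)},\qquad0\le E\theta_0=E\frac{\rho^2g_0^2}{2(1-\rho^2g_0^2)}\le\frac{E\theta_1}d .$$
The means differ by at least $\rho^2/4$. Under either prior, $\overline\Omega_{uv}$ has variance at most $\rho^2/(dn)$. If $\rho\ge64/\sqrt{dn}$, it is within $\rho^2/16$ of its mean with probability at least $0.9$, and Lemma 10 applies with $\delta=\rho^2/8$. Otherwise $\rho^2\le32/\sqrt n$, and the bound from Step 4 suffices.

**Part (c).** Use the construction of Step 4 with $k=1$ and $\rho=1/2$, drawing a new injection for every observation. Each $\Omega_i$ has degree two, and each target equals $1/6$. By (12), and (13) with $d=2$,
$$1+\chi^2\le(Ee^{\nu/8})^n\le\Big(1+\sum_{t\ge1}(272s/p)^t\Big)^n<1.04 .$$
Lemma 10 gives expected length at least $1/15$ at the identity. $\square$

### A.4 Proof of Theorem 7

Since $d$ is fixed, $s\asymp|Q|$.

**Part (a).** Split the sample into halves. For $K=2^{jm}$, partition $[0,1]^m$ into $K$ equal cubes. On the first half, regress each $x_ux_v$ by least squares on piecewise polynomials of degree $\lfloor\bar\beta\rfloor$, and call the fit $\widehat\Sigma_{uv}$. On the second half, let the pilot be a measurable minimizer of $\|\widetilde\Sigma-\widehat\Sigma\|_n$ over the compact set $\mathcal M$. Here the norm and the class refer to that half.

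Place all the indices and the first half of the sample in $\mathcal F_0$. Then A1–A3 hold. Since the truth lies in $\mathcal M$,
$$\|\widetilde\Sigma-\Sigma\|_n\le2\|\widehat\Sigma-\Sigma\|_n. \tag{14}$$

Let $j_0$ be the least $j\ge0$ with $2^{jm}\ge\sqrt{n/s}$. For $j_0\le j\le j_0+\log_2n$, form the intervals (3) at level $\alpha2^{-(j-j_0)-2}$, and keep the set with the smallest $\widehat\ell$. Repeat with the halves exchanged. By Theorem 2 and a union bound, this procedure is honest.

To bound its length, take the least $j\ge j_0$ with $K\ge n^{m/(2\beta+m)}$. Then
$$K\asymp\max\{\sqrt{n/s},\ n^{m/(2\beta+m)}\},\qquad\log(pn)\lesssim K,\qquad K\log(pn)=o(n).$$
We claim that $\epsilon^2\lesssim K/n$ for this pilot.

Take an orthonormal polynomial basis on each cube. By Bernstein's inequality, with probability $1-O(1/n)$ its empirical Gram matrices have eigenvalues between two positive constants, on all cubes and in both halves. Fix such a design. The two empirical norms are then equivalent on piecewise polynomials. By Taylor approximation, the mean squared error of $\widehat\Sigma_{uv}$ on the second half is at most a constant times
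$$K^{-2\beta/m}+n^{-1}\sum_{l\in[K]}\zeta_l^2,$$
where $\zeta_l$ is the Euclidean norm of the projected noise in cube $l$.

The $\zeta_l$ are independent. Each is the norm of a bounded number of sums of independent, centered, sub-exponential variables. The coefficients of each sum have unit Euclidean norm and are $O(\sqrt{K/n})$. Hence
$$\mathrm{pr}(\zeta_l>t)\le C\exp\{-c\min(t^2,t\sqrt{n/K})\}.$$
With probability $1-O(1/n)$, we thus have $\zeta_l^2\le n/K$ for all cubes and all entries. The variables $\min(\zeta_l^2,n/K)$ are sub-exponential with bounded norm. A second application of Bernstein's inequality gives $\sum_l\zeta_l^2\lesssim K+\log(pn)\lesssim K$ for all entries, again with probability $1-O(1/n)$.

The pilot error is always bounded, and so is $\kappa$. The claim now follows from (14).

At the level used for this $j$, we have $L_1\lesssim1+j-j_0$ and $L_2\lesssim\log(pn)\lesssim K$. Since $K\ge2^{j-j_0}\sqrt{n/s}$, it follows that $r_1\lesssim K/n$ and $r_2\lesssim\sqrt{K/n}$. Inequality (5) gives
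$$E\widehat\ell\lesssim\sqrt{K/n}\asymp n^{-\beta/(2\beta+m)}+(ns)^{-1/4}.$$

**Part (b).** Partition $[0,1]^m$ so finely that the $z^i$ fall in distinct parts with probability at least $0.99$. On each part, let $\Delta$ be symmetric, with independent entries $\pm\rho$ on $Q$ and zeros elsewhere. If $d\rho\le1/(8M)$, then $\Omega^0+\Delta$ lies in the model.

Condition on a design with points in distinct parts, and consider one observation. Let $\Delta'$ be an independent copy of $\Delta$. Put $A=(\Omega^0)^{-1/2}\Delta(\Omega^0)^{-1/2}$, and define $A'$ likewise. Gaussian integration gives $1+\chi^2=Ee^\Phi$, where
$$\Phi=\frac12\log\frac{\det(I+A)\det(I+A')}{\det(I+A+A')}=\sum_{r\ge2}\frac{(-1)^r}{2r}\operatorname{tr}\{(A+A')^r-A^r-A'^r\}.$$
The terms with $r=2,3$ have mean zero. The matrices have rank at most $2|Q|$ and norm $O(\rho)$, so $E\Phi\lesssim|Q|\rho^4$.

The derivative of $\Phi$ in the symmetric entry $\Delta_{uv}$ is
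$$\{(\Omega^0+\Delta)^{-1}-(\Omega^0+\Delta+\Delta')^{-1}\}_{uv}=O(\rho).$$
The same bound holds for $\Delta'$, so changing one sign changes $\Phi$ by $O(\rho^2)$. The bounded differences inequality gives $Ee^\Phi\le\exp(C|Q|\rho^4)$.

For the whole sample, $1+\chi^2\le\exp(Cn|Q|\rho^4)$. Take $\rho=c(n|Q|)^{-1/4}$ with $c$ small, so that the total variation distance is at most $0.1$. Lemma 10, with centers $\Omega^0_{uv}(z^i)$, $a=0$ and $\delta=\rho$, completes the proof. $\square$
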